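# Parallel Coordinate Descent with Exact Updates Can Stall at Polylogarithmic Delay and Constant Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel coordinate descent with auxiliary variables (AUX-PCD) minimizes the objective exactly along each selected coordinate. Yu, Hsieh and Dhillon guarantee its linear convergence for delays up to order $n^{1/4}/\sqrt{\bar M}$, where $n$ is the number of variables and $\bar M$ is a constant that they compare to a condition number. We show that $\bar M$ cannot be replaced by the condition number of the objective, or by any function of it. For every large $n$, we construct a smooth, strongly convex objective in their family with condition number at most $10^8$. From a suitable starting point, and with delays $O(\log^4 n)$, the algorithm stalls for $n^{\Omega(\log n)}$ updates with high probability. Reads are consistent, no write is lost, and the schedule alternates between random batches of two fixed sizes. A second construction uses a single polylogarithmic batch size and has polylogarithmic condition number. In contrast, gradient steps converge for every batch size, and exact updates on well-conditioned quadratics tolerate batches of size $\Omega(n)$. Our objectives are convex, but their individual loss terms are not.

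## 1 Introduction

A thread of parallel coordinate descent can update its variable by a gradient step or by solving the single variable subproblem. The second choice needs no step size, and in a serial run its decrease from a given point is never smaller. It is the choice analyzed by Yu, Hsieh and Dhillon [14], whose algorithm AUX-PCD makes the subproblem cheap by maintaining a vector $r=Qz$.

The two choices come with different kinds of guarantee. For gradient steps, the tolerable delay can be bounded from the objective alone. If the condition number is bounded, delays of order $\sqrt n$ are harmless under consistent reads [10]. For exact updates, Theorem 1 of [14] requires

$$3e(\tau+1)^2\bar M\le\sqrt n ,$$

where $\tau$ is the delay and $\bar M$ depends on how the objective is split into loss terms. The constant $\bar M$ can be far larger than the condition number, so it is natural to try to replace one by the other. For quadratic objectives and random batches this can be done.

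In this paper we show that it cannot be done in general, even if $\sqrt n$ is lowered to an arbitrarily small power of $n$. Our contributions are as follows.

- We construct an objective with **constant condition number** on which exact updates with delay $O(\log^4 n)$ stall for superpolynomially many steps, with high probability (Theorem 1). The schedule alternates between two batch sizes and is fixed in advance.
- We prove the same for **one fixed batch size**, which is the synchronous Shotgun scheme [3] with exact line search on distinct coordinates. Here the batch size and the condition number are both polylogarithmic (Theorem 2).
- We introduce a method for building such examples, in which the algorithm's own updates write checksums into the iterate.

The examples hold for large $n$ and a specified starting point. They satisfy the standing assumptions of [14], which do not require the individual loss terms to be convex, and our loss terms are not convex.

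## 2 Related Work

**Parallel coordinate descent with fixed steps.** Synchronous random batches are analyzed in [3, 12]. The theory in [3] uses a fixed step, although its logistic regression code uses a line search. For asynchronous updates, [10] allows delays of order $\sqrt n\,L_{\max}/L_{\rm res}$, where the Lipschitz ratio $L_{\rm res}/L_{\max}$ is at most the condition number $\kappa$. Inconsistent reads are treated in [9, 5].

**Parallel coordinate descent with exact updates.** On quadratics, exact updates give asynchronous randomized Gauss–Seidel [1, 4]. The analysis in [8] covers a separable term plus a quadratic coupling, and [14] extends it to non-quadratic couplings. Our examples concern this last extension.

**Lower bounds.** The closest result is due to Cheung, Cole and Tao [6]. They give quadratics on which a scheduler that reacts to the sampled coordinates stalls the algorithm for any polynomial number of steps. Their result includes exact updates as a special case, but it needs a delay of order at least $\sqrt n\,L_{\max}/L_{\rm res}\ge\sqrt n/\kappa$. We adopt their idea of proving a long stall. For exact updates, we reduce the required delay to a polylogarithm at constant $\kappa$, with a schedule fixed in advance.

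**Tools.** We use the interpolation theorem of Taylor, Hendrickx and Glineur [13]. Convex interpolation has been used to build counterexamples for serial methods in [2, 7]. Our checksums combine the Gilbert–Varshamov bound with a graph coloring argument familiar from the exchange of similar files [11].

## 3 Parallel Coordinate Descent with Exact Updates

### 3.1 The Family of Functions

The objectives in [14] have the form

$$F(z)=\sum_{i=1}^n f_i(z_i)+\sum_k d_k(r_k),\qquad r=Qz. \tag{1}$$

Each derivative $d_k'$ is $L$-Lipschitz, $F$ is $\sigma$-strongly convex along every coordinate, and $\|Q\|_F=1$. If $R_{\max}$ is the largest column norm of $Q$, then $\bar M=L(R_{\max}^2+2R_{\max})/\sigma$.

Throughout, $F$ is $\mu$-strongly convex and $\beta$-smooth on $\mathbb R^n$. Its condition number is $\kappa=\beta/\mu$, its minimizer is $z^*$, and its minimum is $F^*$. Let

$$T_i(z)=\arg\min_u F\big(z+(u-z_i)e_i\big).$$

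Since $|T_i(z)-z_i|\ge|\nabla_iF(z)|/\beta$, we have $\|z-z^*\|\le\kappa\|T(z)-z\|$. So the global error bound assumed in [14] holds with constant $\kappa$.

### 3.2 Algorithm

A **round of size $s$** draws a uniformly random $s$-element subset $B\subseteq[n]$, independently of the past. It then sets $z_i\leftarrow T_i(z)$ simultaneously for all $i\in B$.

This is an execution of AUX-PCD with atomic operations and delay less than $s$: the $s$ threads all read $r$ before any of them writes.

Independent draws of the indices give the same process. End a round once $s$ distinct indices have been drawn, and let a repeated update see the earlier update of its own coordinate. The repeated update is then a null step. A round needs more than $2s$ draws with probability at most $(4s/n)^s$, which is negligible in our theorems.

## 4 Theoretical Analysis

Logarithms are natural. We first record what standard arguments guarantee.

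**Proposition 1.** *A round of size $s$ from $z$ to $z^+$ satisfies*

$$\mathbb E[F(z^+)-F^*]\le\Big(1-\frac{s}{2\kappa n}\Big)(F(z)-F^*)$$

*in each of the following cases:*

- *(a) the exact update is replaced by $z_i\leftarrow z_i-\nabla_iF(z)/\beta$, and $s$ is arbitrary;*
- *(b) $F$ is quadratic and $s-1\le(n-1)/(2\kappa)$;*
- *(c) $F$ has the form (1) and $s-1\le\sigma(n-1)/(2L)$.*

The proof is in Appendix A. The question is whether (b) has any analogue for non-quadratic $F$.

**Definition 1.** *A run from $z^0\ne z^*$ **stalls** for $N$ rounds if every iterate $z$ in the first $N$ rounds satisfies*

$$|z_i-z_i^*|\ge\tfrac14|z^0_i-z^*_i|\quad\text{for all } i,\qquad F(z)-F^*\ge\tfrac1{20}\big(F(z^0)-F^*\big).$$

### 4.1 Constant Condition Number

**Theorem 1.** *There are absolute constants $C,n_0$ with the following property. Let $n\ge n_0$, and let $t\ge\log n$ and $P$ be integers with*

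$$Ct\log^2n\le P\le\sqrt n .$$

*Then there are an integer $p\le P$, a starting point, and a smooth, strongly convex $F$ of the form (1) with $\kappa\le10^8$, such that rounds of alternating sizes $p$ and $P$ stall for $e^{t/20}$ rounds with probability at least $1-e^{-t/20}$. In this function, $f_i(u)=u^2/2$ and each $d_k$ is a sinusoid.*

Taking $t=\lceil\log^2n\rceil$ gives delay $O(\log^4n)$ and a stall of at least $n^{(\log n)/20}$ rounds. On the same function, Proposition 1 shows that one thread reduces the expected error by a factor $\epsilon$ in $O(n\log(1/\epsilon))$ updates. So do gradient steps under the same schedule.

It follows that no condition $\tau\le n^{\varepsilon}/\psi(\kappa)$, with $\varepsilon>0$ and $\psi$ any increasing function, guarantees that AUX-PCD reduces the expected error a hundredfold in polynomially many updates. This does not contradict [14], because $\bar M$ is large in our example.

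### 4.2 A Fixed Number of Threads

**Theorem 2.** *There are absolute constants $C,n_0$ with the following property. Let $n\ge n_0$, and let $t\ge\log n$ and $P$ be integers with*

$$Ct^2\log^3n\le P\le\sqrt n .$$

*Then there are a starting point and a function $F$ of the same form as in Theorem 1, with $\kappa\le Ct^4\log^4n$, such that rounds of size $P$ stall for $e^{t/20}$ rounds with probability at least $1-e^{-t/20}$.*

With $t=\lceil\log^2 n\rceil$, this rules out every condition $P\le n^\varepsilon/\mathrm{poly}(\kappa)$ for the synchronous algorithm. By Proposition 1(b), $P\le n/(2\kappa)$ suffices on quadratics.

### 4.3 Outline of the Construction

An exact update is determined by the gradient at a point that differs from the iterate in one coordinate. We call that point a *probe*. With one thread, the probe is the next iterate. With many threads, the next iterate is far from every probe, and $F$ can behave differently there. The proofs exploit this in three steps.

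- **S1 (Local models).** At large scales, $F$ looks like $\frac12\|z\|^2$. At the probes of each iterate, it agrees with a different separable convex function, chosen by a *label*. These models fit into one well-conditioned function if iterates with different labels are far apart (Appendix B).
- **S2 (Checksums).** To keep labels apart, each iterate stores a checksum of its label in the low-order bits of its coordinates. A random batch of threads can write a checksum without communicating (Appendix C).
- **S3 (Alternation).** A thread does not know which other coordinates are changing, so a round can only record information that it leaves almost unchanged. One round shrinks coordinates and records their signs. The next round records which coordinates are small, flips signs, and restores magnitudes (Appendices D and E).

## 5 Conclusions

The condition number alone guarantees a polynomial amount of parallelism for gradient steps, but at most a polylogarithmic amount for exact updates. Any extension of the atomic guarantee of [14] that allows polynomial delays must therefore use more information about the objective.

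Our examples are worst-case constructions with large, unoptimized constants, and we do not claim that they describe common data sets. We leave open whether a similar stall can occur when all $f_i$ and $d_k$ are convex, and whether Theorem 2 holds with constant $\kappa$.

## A Proof of Proposition 1

Let $g=\nabla F(z)$, so that $\|g\|^2\ge2\mu(F(z)-F^*)$. In case (a), smoothness gives a decrease of at least $\sum_{i\in B}g_i^2/(2\beta)$, and the claim follows by taking expectations.

For exact updates, let $\Delta_i=T_i(z)-z_i$ and $\delta_i=F(z)-F(z+\Delta_ie_i)$. Then $\delta_i\ge g_i^2/(2\beta)$ and $\delta_i\ge\max(\mu,\sigma)\Delta_i^2/2$. Applying the steps one at a time gives

$$F(z^+)-F(z)\le-\sum_{i\in B}\delta_i+\frac12\sum_{i\ne i'\in B}E_{ii'} .$$

Here $E_{ii'}=\Delta_i\Delta_{i'}\nabla^2_{ii'}F$ in case (b), and $E_{ii'}=L|\Delta_i\Delta_{i'}|\sum_k|Q_{ki}Q_{ki'}|$ in case (c). The sum of $E_{ii'}$ over all $i\ne i'$ is at most $\beta\|\Delta\|^2$ and $L\|\Delta\|^2$, respectively.

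A given pair lies in $B$ with probability $s(s-1)/(n(n-1))$. By the bound on $s$, the last term therefore has expectation at most $\frac{s}{2n}\sum_i\delta_i$. The expected decrease is at least $\frac{s}{2n}\sum_i\delta_i\ge\frac{s}{2\kappa n}(F(z)-F^*)$. ∎

## B From Local Models to One Function

We write $\operatorname{dist}$ for Hamming distance. Fix an alphabet $\mathcal A\subseteq\{\pm1,\dots,\pm K\}$, whose elements we call letters.

A **table** consists of functions $\varphi,\gamma:\mathcal A\to\mathbb R$ and a set $Z\subseteq\mathcal A$. We require that $|\varphi|\le K^2$ and $|\gamma|\le K$, that $\gamma$ vanish and $\varphi$ be constant on $Z$, and that

$$\varphi(x)-\varphi(x')-\gamma(x')(x-x')\ge\tfrac1{10}\qquad\text{for all }x\ne x'\text{ not both in }Z. \tag{2}$$

A letter $x$ is **standard** for the table if $\varphi(x)=x^2/2$ and $\gamma(x)=x$.

A **labelled system** with parameter $t_0\ge0$ consists of:

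- finitely many sets $S_\lambda\subseteq\mathcal A^n$ of *states*, indexed by labels $\lambda$;
- a table $(\varphi_{\lambda,i},\gamma_{\lambda,i},Z_{\lambda,i})$ for each label and coordinate;
- a *move* $R_i(z)\in\mathcal A$ for each state and coordinate.

With $h=30K^2(t_0+1)$, it must satisfy three conditions.

- **(L1)** States with different labels are at distance greater than $h$.
- **(L2)** If $z\in S_\lambda$, then $z_i\notin Z_{\lambda,i}$ and $R_i(z)\in Z_{\lambda,i}$ for all $i$. All but at most $t_0$ letters of $z$ are standard for their tables.
- **(L3)** If $z,z'\in S_\lambda$ agree outside coordinate $i$, then $R_i(z)=R_i(z')$.

**Lemma 1.** *For every labelled system with $n\ge h$, there is an $F$ of the form (1), with $f_i(u)=u^2/2$ and sinusoidal $d_k$, such that $\kappa\le4(160K^2)^2$, $z^*=0$ and $F^*=0$. At every state $z$,*

$$T_i(z)=R_i(z)\quad\text{for all }i,\qquad\Big|F(z)-\tfrac12\|z\|^2\Big|\le700K^4(t_0+1).$$

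*Proof.* A probe with label $\lambda$ is a point $w$ obtained from some $z\in S_\lambda$ by replacing one entry $z_i$ with $R_i(z)$. By (L1), its label is unique. Prescribe the value and gradient

$$f(w)=\sum_i\varphi_{\lambda,i}(w_i),\qquad g_i(w)=\gamma_{\lambda,i}(w_i),$$

and also $f(0)=0$, $g(0)=0$. Let $\mathcal W$ consist of the probes and the origin. For distinct $w,w'\in\mathcal W$, put

$$\delta w=w-w',\qquad\delta g=g(w)-g(w'),\qquad\mathcal B=f(w)-f(w')-\langle g(w'),\delta w\rangle .$$

*Step 1: the pairwise inequality.* With $\mu_0=1/(160K^2)$, we claim that

$$\mathcal B\ge\mu_0\big(\|\delta w\|^2+\|\delta g\|^2\big). \tag{3}$$

Suppose first that $w,w'$ are probes with the same label, and let $H=\operatorname{dist}(w,w')$. By (L2), each probe has exactly one coordinate $i$ with its letter in $Z_{\lambda,i}$. Hence (2) applies at all but at most one of the $H$ differing coordinates. The exceptional coordinate contributes zero to $\mathcal B$, and by (L3) it cannot be the only differing one. Thus $\mathcal B\ge H/20$. Since $\|\delta w\|^2+\|\delta g\|^2\le8K^2H$, we obtain (3).

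In all other cases, $\|\delta w\|^2\ge h-2\ge28K^2(t_0+1)$. At any point of $\mathcal W$, we have $|f(w)-\frac12\|w\|^2|\le\frac32K^2(t_0+1)$. Also, $g(w)-w$ has at most $t_0+1$ nonzero entries, each of size at most $2K$. Therefore

$$\mathcal B\ge\tfrac12\|\delta w\|^2-7K^2(t_0+1)\ge\tfrac14\|\delta w\|^2,$$

$$\|\delta g\|\le\|\delta w\|+4K\sqrt{t_0+1}\le2\|\delta w\| .$$

These two bounds imply (3).

*Step 2: interpolation.* By [13, Theorem 4], finitely many values and gradients are interpolated by a $\mu$-strongly convex, $\beta$-smooth function if and only if every ordered pair satisfies

$$\mathcal B\ge\frac{\|\delta g\|^2/\beta+\mu\|\delta w\|^2-2(\mu/\beta)\langle\delta g,\delta w\rangle}{2(1-\mu/\beta)} .$$

For $\mu=\mu_0$ and $\beta=\beta_0:=1/\mu_0$, the right side is at most $\frac{\mu_0}{2(1-\mu_0)}(\|\delta w\|^2+\|\delta g\|^2)$. So (3) gives an interpolant $F_0$ with these constants.

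*Step 3: the form (1).* The function $G=F_0-\frac12\|z\|^2$ satisfies $|G(z)|\le\beta_0\|z\|^2$ and $\|\nabla G(z)\|\le\beta_0\|z\|$. Take a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Set $\chi(z)=\chi_0(\epsilon\log\|z\|)$ and $\chi(0)=1$.

Then $\|\nabla\chi\|=O(\epsilon/\|z\|)$ and $\|\nabla^2\chi\|=O(\epsilon/\|z\|^2)$. Almost everywhere,

$$I+\nabla^2(\chi G)=\chi\nabla^2F_0+(1-\chi)I+O(\epsilon\beta_0).$$

For small $\epsilon$, this matrix lies between $\frac34\mu_0I$ and $\frac32\beta_0I$, and $\chi=1$ near $\mathcal W$.

Extend $\chi G$ periodically from a cube whose interior contains the support of $\chi$. Its Fejér means are trigonometric polynomials that converge to it in $C^1$. They obey the same Hessian bounds, since they are averages of translates.

It remains to restore the data on $\mathcal W$ exactly. Consider the linear map sending a trigonometric polynomial to its values and gradients on $\mathcal W$. Its image is dense in a finite-dimensional space, so it has a linear right inverse. Use this inverse to correct the errors of the Fejér means on $\mathcal W$. The corrections tend to zero in $C^2$. We thus obtain a finite sum

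$$F(z)=\tfrac12\|z\|^2+\sum_kc_k\cos(\omega_k^\top z+\theta_k)$$

that interpolates the data and is $\mu_0/2$-strongly convex and $2\beta_0$-smooth. This has the form (1): take the rows of $Q$ to be $\omega_k^\top/S$, where $S^2=\sum_k\|\omega_k\|^2$, and let $d_k(r)=c_k\cos(Sr+\theta_k)$.

Finally, let $w$ be the probe of $z$ at coordinate $i$. Then $\nabla_iF(w)=0$ by (L2), so $T_i(z)=R_i(z)$. Smoothness gives $0\le F(z)-F(w)\le\beta_0(2K)^2=640K^4$. Combining this with the bound on $f(w)$ and $\big|\|z\|^2-\|w\|^2\big|\le K^2$ proves the last claim. ∎

## C Checksums and How to Write Them

A **message** consists of a *header* from a set of size $N$ and a *body* in $\Gamma^n$, where $\Gamma$ is a finite set.

**Lemma 2.** *Let $R\ge1$ be an integer with $N(|\Gamma|n)^R\le e^{\nu/8}$. There is a map from messages to $\{0,1\}^\nu$ with the following property. Two distinct messages receive words at distance greater than $\nu/4$ whenever their headers differ or their bodies are within distance $R$. Any one prescribed message can be sent to the zero word.*

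*Proof.* A ball of radius $R$ in $\Gamma^n$ has at most $(|\Gamma|n)^R$ points. Greedy coloring with that many colors gives different colors to distinct bodies within distance $R$.

By Hoeffding's inequality, a ball of radius $\nu/4$ in $\{0,1\}^\nu$ has at most $2^\nu e^{-\nu/8}$ points. Greedy packing therefore gives at least $e^{\nu/8}$ words at pairwise distance greater than $\nu/4$. Assign one to each pair of a header and a color, and translate the code. ∎

Let $\rho=2^{15}$ and $2\rho\le s\le n$. A **register** for rounds of size $s$ has length $\nu=\lfloor s/(2\rho)\rfloor$. It consists of a set of *marked* letters and a partition of $[n]$ into groups $G_1,\dots,G_\nu$ with sizes in $[n/(2\nu),2n/\nu]$. Note that $\rho\le s|G_c|/n\le8\rho$.

Let $N_c(z)$ count the marked letters of $z$ in $G_c$. For $\omega\in\{0,1\}^\nu$, group $c$ is *correct* if $N_c(z)$ is at distance less than $\rho/4$ from $\omega_c\rho/2+\rho\mathbb Z$. Let $\operatorname{err}(z,\omega)$ be the number of incorrect groups.

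Changing one coordinate changes $\operatorname{err}$ by at most one. A count cannot be correct for both values of a bit, so

$$\operatorname{dist}(\omega,\omega')\le\operatorname{err}(z,\omega)+\operatorname{err}(z',\omega')+\operatorname{dist}(z,z'). \tag{4}$$

Because of (L3), the rule for writing a word must ignore the old value of the coordinate being updated. Write $z_{-i}$ for the other coordinates.

**Lemma 3.** *There are a random seed $\xi$ and a rule $m_i(z_{-i},\omega,\xi)\in\{0,1\}$ with the following property. Fix $z$ and $\omega$, and let $B$ be a uniform $s$-subset independent of $\xi$. Suppose that $z^+$ agrees with $z$ outside $B$, and that for $i\in B$ the letter $z_i^+$ is marked exactly when $m_i=1$. Then, for an absolute constant $c_0>0$,*

$$\Pr[\operatorname{err}(z^+,\omega)>\nu/20]\le e^{-c_0\nu}.$$

*Proof.* Let $a=\rho/16$, and let $\xi_1,\dots,\xi_\nu$ be independent and uniform on $\{0,\dots,a-1\}$. For $i\in G_c$, let $N_c^{-i}$ count the marks in $G_c\setminus\{i\}$, and put

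$$\tilde N=a\big\lfloor(N_c^{-i}+\xi_c)/a\big\rfloor .$$

Then $|\tilde N-N_c(z)|\le a$. Let $\ell\in\{0,\dots,|G_c|\}$ be the least integer for which $(1-s/n)\tilde N+(s/n)\ell$ is within $1$ of $\omega_c\rho/2+\rho\mathbb Z$. It exists because $s|G_c|/n\ge\rho$. Set $m_i=1$ exactly when $i$ is among the first $\ell$ elements of $G_c$.

We have $N_c^{-i}\in\{N_c(z)-1,N_c(z)\}$. So all $i\in G_c$ obtain the same $\tilde N$ and $\ell$, except with probability $1/a$. Condition on a seed for which they do.

The mean of $N_c(z^+)$ is then $(1-s/n)N_c(z)+(s/n)\ell$, which is within $a+1\le\rho/8$ of the target set. The change in the count is a sum of $s$ samples without replacement from $n$ numbers in $\{-1,0,1\}$, at most $|G_c|$ of which are nonzero. Its variance is therefore at most $s|G_c|/n\le8\rho$. By Chebyshev's inequality, group $c$ is incorrect with total probability at most $16/\rho+512/\rho<1/40$.

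Changing one $\xi_c$, or exchanging one element of $B$, changes $\operatorname{err}(z^+,\omega)$ by at most two. Reveal the seed and then $B$, one element at a time. Azuma's inequality bounds the probability in the lemma by $\exp\big(-(\nu/40)^2/(8(\nu+s))\big)$. Since $s\le4\rho\nu$, the claim follows. ∎

We say that moves **write** $\omega$ if their marks follow this rule.

We also use the Chernoff bounds for a binomial or hypergeometric variable $X$. If $\mathbb EX\le m$, then $\Pr[X>2m]\le e^{-m/3}$. If $\mathbb EX\ge m$, then $\Pr[X<m/2]\le e^{-m/8}$.

A *cycle* is two consecutive rounds. Both constructions run for $J=\lceil e^{t/20}\rceil$ cycles, and every round has its own independent seed.

## D Proof of Theorem 1

### D.1 Parameters

Use the alphabet $\{\pm1,\pm2,\pm4,\pm5\}$, with $K=5$, $t_0=t$ and $h=750(t+1)$. The letters fall into the *inner* types $I^\pm=\pm\{1,2\}$ and the *outer* types $O^\pm=\pm\{4,5\}$. The *pattern* of a point is its vector of types.

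Let $p=\lceil C_1t\log n\rceil$. Register 1 is for rounds of size $p$, has length $\nu_1$, and marks $\pm2$. Register 2 is for rounds of size $P$, has length $\nu_2$, and marks $\pm5$. Choosing first $C_1$ and then $C$ and $n_0$ large enough gives

$$h+2t<p,\qquad h\le\nu_1/20,\qquad p\le\nu_2/20,\qquad6p^2\le tP,$$

$$(4n)^{h+2t}\le e^{\nu_1/8},\qquad2(J+1)(5n)^{15p}\le e^{\nu_2/8}.$$

### D.2 States and moves

A **record** is a tuple $\alpha=(j,\pi,W,a,b)$ with $0\le j\le J$, $\pi\in\{\pm1\}$, $W\subseteq[n]$ and $a,b\in\{\pm1\}^W$. We require that $a_i=b_i$ for at most $t$ indices. Informally, $W$ was the set of inner coordinates before the last large round, $a$ gives their signs, and $b$ gives the signs of their destinations.

Regard $\alpha$ as a message with header $(j,\pi)$ and body $u$, where $u_i=(a_i,b_i)$ on $W$ and $u_i=0$ elsewhere. Lemma 2 gives a code $\Phi$ of length $\nu_2$ for records, with $R=15p$. It also gives a code $\Psi$ of length $\nu_1$ for patterns, with a single header and $R=h+2t$.

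A pattern $v$ **fits** $\alpha$ if:

1. $v_i$ is outer for $i\notin W$;
2. $v_i\in\{I^{a_i},O^{b_i}\}$ for $i\in W$, and the number $k$ of indices with the second alternative is at most $6p$;
3. $(-1)^k\prod_{i\notin W}\operatorname{sign}v_i=\pi$.

For such a pattern, define $v_i^+=I^{\operatorname{sign}v_i}$ for $i\notin W$, and $v_i^+=I^{-a_i}$ for $i\in W$. In every case $v_i^+\ne v_i$.

There are two kinds of label.

- **Label $\alpha$.** A point $y$ is a state if its pattern fits $\alpha$ and $\operatorname{err}_2(y,\Phi(\alpha))\le\nu_2/20$.
- **Label $(\alpha,v)$**, where $v$ fits $\alpha$ and $j<J$. A point $x$ is a state if its pattern equals $v^+$ on a $p$-element set $B$ with $|B\cap W|\le t$ and equals $v$ elsewhere, and if
$$\operatorname{err}_2(x,\Phi(\alpha))\le\nu_2/10,\qquad\operatorname{err}_1(x,\Psi(v))\le\nu_1/20 .$$

Let $y$ have label $\alpha$ and pattern $v$. The move $R_i(y)$ has type $v_i^+$, and these moves write $\Psi(v)$ in register 1.

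Let $x$ have label $(\alpha,v)$. The move $R_i(x)$ has type $O^{-\operatorname{sign}v_i}$, and these moves write $\Phi(\alpha')$ in register 2. Here $\alpha'=(j+1,\pi',W',a',b')$, where $W'$ is the set of inner coordinates of $x$ and

$$a_i'=\operatorname{sign}x_i,\qquad b_i'=-\operatorname{sign}v_i,\qquad\pi'=(-1)^P\prod_{i\notin W'}\operatorname{sign}x_i .$$

The signs of $x$ and $v$ can differ only on $B\cap W$. Hence $a_i'=b_i'$ at most $t$ times, and $\alpha'$ is a record.

### D.3 Verification of (L1)–(L3)

The following arguments hold for every choice of seeds.

**(L1).** Let $z,\tilde z$ be states within distance $h$, with records $\alpha,\tilde\alpha$. Estimate the body of a record from its state by $(\operatorname{sign}z_i,-\operatorname{sign}z_i)$ at inner coordinates and by $0$ elsewhere. This estimate is wrong in at most $6p+t+p$ places. So the two bodies are within distance $14p+2t+h\le15p$. By (4),

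$$\operatorname{dist}(\Phi(\alpha),\Phi(\tilde\alpha))\le\nu_2/5+h\le\nu_2/4 .$$

Lemma 2 now gives $\alpha=\tilde\alpha$.

Outside $W$, a state of the first kind has no inner coordinates, while one of the second kind has at least $p-t>h$. So $z$ and $\tilde z$ are of the same kind.

Suppose their labels are $(\alpha,v)$ and $(\alpha,\tilde v)$. Estimate $v_i$ by $O^{\operatorname{sign}z_i}$ for $i\notin W$, and by the type of $z_i$ for $i\in W$. This is wrong only on $B\cap W$, so $\operatorname{dist}(v,\tilde v)\le h+2t$. By (4), $\operatorname{dist}(\Psi(v),\Psi(\tilde v))\le\nu_1/10+h\le\nu_1/4$. Hence $v=\tilde v$.

**(L2).** For label $\alpha$, take $Z=I^-\cup I^+$ if $i\notin W$, and $Z=I^{-a_i}$ if $i\in W$. Put $(\varphi,\gamma)=(\frac14,0)$ on $Z$, and make all other letters standard. The left side of (2) equals:

- $(x-x')^2/2\ge\frac12$ if both letters are standard;
- $x^2/2-\frac14\ge\frac14$ if only $x'$ is in $Z$;
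- $\frac14+x'(x'/2-x)\ge\frac14$ if only $x$ is in $Z$, because then $|x'|\ge2|x|$ or $xx'<0$.

States avoid $Z$, and moves lie in it.

For label $(\alpha,v)$ and $\operatorname{sign}v_i=+1$, take $Z=O^-$ and $\gamma=\varphi'$, where

$$\varphi(x)=\begin{cases}-2,&x\le-4,\\ (x+4)^2/10-2,&-4\le x\le1,\\ x^2/2,&x\ge1.\end{cases}$$

If $\operatorname{sign}v_i=-1$, use $\varphi(-x)$ and $Z=O^+$ instead.

The displayed function is convex and continuously differentiable, with $\varphi''\ge1/5$ almost everywhere on $[-4,\infty)$. The segment between two distinct letters not both in $O^-$ contains a unit subinterval of that half-line, which gives (2).

An outer letter of a state has type $v_i$, so states avoid $Z$. Moves lie in $Z$ by definition. Nonstandard letters occur only on $B\cap W$, which has at most $t$ elements.

**(L3).** Two patterns that fit $\alpha$ cannot differ in exactly one place, by condition 3. The same holds for label $(\alpha,v)$, because exactly $p$ entries differ from $v$. So two states with the same label that agree outside $i$ have the same pattern. Their moves have the same type and write the same word. The mark $m_i$ does not depend on coordinate $i$, so the moves at $i$ coincide.

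### D.4 The run remains among the states

Start at $z^0=(4,\dots,4)$. Use the record $\alpha^0$ with $j=0$, $\pi=1$ and $W=\emptyset$, and choose $\Phi(\alpha^0)=0$. Then $z^0$ is a state.

Put $n_*=3np/P$. We maintain the following invariant at the start of cycle $j$: the point is a state of the first kind with time index $j$, its record has $|W|\le n_*$, and it has at most $n_*-p$ inner coordinates.

*The round of size $p$.* The mean of $|B\cap W|$ is at most $3p^2/P\le t/2$, so $|B\cap W|\le t$ except with probability $e^{-t/6}$. Register 1 is written successfully except with probability $e^{-c_0\nu_1}$. The error of register 2 grows by at most $p\le\nu_2/20$. Outside these exceptional events, we reach a state $x$ with label $(\alpha,v)$ and $|W'|\le n_*$.

*The round of size $P$.* Let $k'$ be the number of selected coordinates in $W'$. Its mean is at most $3p$, so $k'\le6p$ except with probability $e^{-p}$. The other $P-k'$ selected coordinates change sign and remain outer. Hence the new pattern fits $\alpha'$. Register 2 is written successfully except with probability $e^{-c_0\nu_2}$.

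The new point has $|W'|-k'$ inner coordinates. If $|W'|\le2np/P$, this is at most $n_*-p$. Otherwise $\mathbb Ek'\ge2p$, so $k'\ge p$ except with probability $e^{-p/4}$, and the same bound holds. The invariant is restored.

For large $n$, a cycle fails with probability at most $2e^{-t/6}$. The total failure probability, over batches and seeds, is at most $2Je^{-t/6}\le e^{-t/20}$. Fix seeds for which this bound holds over the batches alone, and apply Lemma 1.

The resulting function has $\kappa\le4\cdot4000^2<10^8$, and its exact updates are our moves. Every state has $|z_i|\ge1$ for all $i$ and $F(z)\ge n/2-O(t)$, whereas $F(z^0)\le8n+O(t)$. Since $t\le\sqrt n$, the run stalls. ∎

## E Proof of Theorem 2

With equal batch sizes, a coordinate is often shrunk several times in a row. We therefore use many magnitudes, and restore only a small class of coordinates in each cycle.

### E.1 Parameters

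Put

$$\Lambda=\lceil C_1\log n\rceil,\qquad U=10\Lambda t+2,\qquad k=\lceil4P/\Lambda\rceil .$$

Use the alphabet $\pm\{2U+1,\dots,4U\}$, with $K=4U$, $t_0=0$ and $h=30K^2$. The *height* of a letter is $\operatorname{ht}(x)=\lceil|x|/2\rceil-U\in\{1,\dots,U\}$.

There is one register, for rounds of size $P$. It has length $\nu$ and marks the even letters. A letter is determined by its sign, height and mark. Let $A_j=\{i\in[n]:i\equiv j\pmod\Lambda\}$, so that $|A_j|\le2n/\Lambda$.

Choosing first $C_1$ and then $C$ and $n_0$ large enough gives

$$h\le k\le\nu/20,\qquad(J+1)(nU+3)(3Un)^{3k}\le e^{\nu/8}.$$

### E.2 States and moves

There are again two kinds of label.

- **Label $\alpha=(j,\pi,\eta,a)$**, where $0\le j\le J$, $\pi\in\{\pm1\}$, $\eta\in\{2,\dots,U\}^n$ and $a\in\{\pm1\}^{A_j}$. A point $y$ fits $\alpha$ if:
  1. $\prod_i\operatorname{sign}y_i=\pi$;
  2. $\operatorname{ht}(y_i)=\eta_i$ for $i\notin A_j$;
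  3. for $i\in A_j$, the sign and height of $y_i$ are $(a_i,\eta_i)$ or $(-a_i,U)$, the latter at most $k$ times.
- **Label $\zeta=(j,H,b,c)$**, where $0\le j<J$, $H\in\{0,\dots,nU\}$, $b\in\{\pm1\}^n$, and $c\in\{2,\dots,U\}^n$ has at most $k$ entries below $U$. A point $x$ fits $\zeta$ if:
  1. its signs are $b$, and all its heights are at least $2$;
  2. $\operatorname{ht}(x_i)\in\{c_i-1,U\}$ whenever $c_i<U$;
  3. $\sum_i\min(\operatorname{ht}(x_i),c_i)=H$.

The header of a label consists of its kind and its first two entries. The last two entries, read coordinate by coordinate, form a body over an alphabet of size at most $3U$. Let $\Phi$ be the code from Lemma 2 with $R=3k$. A state with label $\lambda$ is a point $z$ that fits $\lambda$ and has $\operatorname{err}(z,\Phi(\lambda))\le\nu/20$.

Let $y$ have label $\alpha$. The move $R_i(y)$ keeps the sign of $y_i$ and has height $\eta_i-1$. These moves write $\Phi(\zeta)$, where

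$$\zeta=\Big(j,\ \sum_i\eta_i-P,\ \operatorname{sign}y,\ c\Big),\qquad c_i=\begin{cases}\eta_i,&\operatorname{ht}(y_i)\ne\eta_i,\\ U,&\text{otherwise.}\end{cases}$$

Let $x$ have label $\zeta$. The move $R_i(x)$ has sign $-b_i$. Its height is $U$ for $i\in A_{j+1}$ and $\operatorname{ht}(x_i)$ otherwise. These moves write $\Phi(\alpha')$, where

$$\alpha'=\Big(j+1,\ (-1)^P\prod_ib_i,\ \operatorname{ht}(x),\ b|_{A_{j+1}}\Big).$$

### E.3 Verification of (L1)–(L3)

**(L1).** If two states are within distance $h$, then by (4) their codewords are within distance $\nu/10+h\le\nu/4$. So their headers agree.

The body of $\alpha$ agrees with the heights and signs of its state outside at most $k$ coordinates. The body of $\zeta$ agrees with $(\operatorname{sign}x_i,U)$ outside at most $k$ coordinates. In either case, the two bodies are within distance $h+2k\le3k$. By Lemma 2, the labels agree.

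**(L2).** For label $\alpha$, let $Z$ be the letters of height below $\eta_i$, and let $m$ be the smallest magnitude outside $Z$. Put $(\varphi,\gamma)=(m^2/2-\frac14,0)$ on $Z$, and make the other letters standard. If only $x'$ is in $Z$, the left side of (2) is at least $\frac14$. If only $x$ is in $Z$, it equals

$$\frac{m^2+x'^2}{2}-xx'-\frac14\ \ge\ |x'|(m-|x|)-\frac14\ \ge\ \frac34 .$$

For label $\zeta$, let $Z$ be the letters of sign $-b_i$. Put $(\varphi,\gamma)=(0,0)$ on $Z$, and make the other letters standard. The two mixed cases of (2) give $x^2/2$ and $x'^2/2-xx'$ with $xx'<0$. Both are at least $\frac12$.

For both kinds of label, pairs of standard letters satisfy (2), states avoid $Z$, and moves lie in $Z$.

**(L3).** Suppose two states with the same label agree outside $i$. For label $\alpha$, the product $\pi$ determines the sign at $i$, which determines the height. For label $\zeta$, the sign is $b_i$, and $H$ determines $\min(\operatorname{ht}(x_i),c_i)$, which determines the height by condition 2. So the two states have the same signs and heights and write the same word. Their moves at $i$ coincide.

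### E.4 The run remains among the states

Start at $z^0=(4U-1,\dots,4U-1)$. Its label has $j=0$, $\pi=1$, $\eta\equiv U$ and $a\equiv1$, and we assign it the zero codeword.

The first round of a cycle preserves all signs. After it, $\min(\operatorname{ht}(x_i),c_i)$ equals $\eta_i-1$ at the $P$ selected coordinates and $\eta_i$ elsewhere. Where $c_i<U$, the height is $c_i-1$ or $U$. So the new point fits $\zeta$, provided that all its heights are at least $2$.

After the second round, the point fits $\alpha'$, provided that at most $k$ coordinates of $A_{j+1}$ were selected. That count has mean at most $k/2$, so this fails with probability at most $e^{-k/6}$. Each of the two writes fails with probability at most $e^{-c_0\nu}$.

It remains to bound the heights. Until the first failure, the height of coordinate $i$ after the first round of cycle $j$ follows a recursion that starts from $U$ and depends only on the batches.

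- It decreases by one if $i$ is selected in that round.
- It is reset to $U$ if $i\in A_j$ and $i$ is selected in the preceding round but not in that round.
- Otherwise it is unchanged.

Consider $w=\Lambda\lceil4tn/P\rceil$ consecutive cycles with positive indices. They offer $\lceil4tn/P\rceil$ independent chances of a reset, each with probability $(P/n)(1-P/n)\ge P/(2n)$. So no reset occurs with probability at most $e^{-2t}$.

The number of decreases in any $w$ cycles has mean at most $5\Lambda t$. It exceeds $10\Lambda t=U-2$ with probability at most $e^{-2t}$. For $j<w$ no reset is needed, since the initial height is $U$. A union bound over coordinates shows that, in any given cycle, some height falls below $2$ with probability at most $2ne^{-2t}\le2e^{-t}$.

For large $n$, the total failure probability is thus at most $5Je^{-t}\le e^{-t/20}$. Fix good seeds and apply Lemma 1. The condition number is $O(K^4)=O(t^4\log^4n)$.

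Every state has $|z_i|\ge z_i^0/2$ for all $i$. Since $K^2\le P\le\sqrt n$, it also has $F(z)=(\frac12+o(1))\|z\|^2$. Hence the run stalls. ∎
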